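# A Short Proof of the Federated Scaling Law: Where Does the Power Law Come From?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains models on data that stay with their owners, which raises the question of how large those models should be. Chen, Yang, Wang and Yuan (2025) gave a PAC-Bayes answer: with $n$ clients and equal training compute, the ratio of the federated to the centralized optimal model size tends to $\rho/n^{\gamma-1}$. We give a short, self-contained proof of this law and of the generalization bounds behind it. The number of training rounds can be placed in the precision of the prior, so no training trajectory has to be solved. One argument then covers both scenarios, without the original commutation assumption, and the law reduces to a ratio of two traces. The printed constant $\rho$ needs one correction, a missing matrix inverse, which matters only when the averaged and global Hessians differ. We prove the law with the exact constant.

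## Introduction

Scaling laws predict a suitable model size from the available data and compute (Kaplan et al. 2020; Hoffmann et al. 2022). They were developed for centralized training, whereas FL spreads the data over many clients (McMahan et al. 2017). Chen et al. (2025), cited below as CYWY, compare the two settings through a PAC-Bayes bound for stochastic gradient descent (SGD). Their main result, Theorem 3 of that paper, is a negative power law between the optimal model size and the number of clients.

However, the route to this theorem is long. It unrolls federated training round by round, integrates the resulting trajectory to find a covariance, and imposes a commutation assumption to evaluate a determinant. It then repeats these steps for centralized training. Seven intermediate statements precede the comparison of sizes, yet the answer depends on the matrices through only two traces. This suggests a question: ***Can the scaling law be proved without following the training process at all?***

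In this paper, we show that it can. The divergence between a centered Gaussian posterior and a centered isotropic Gaussian prior depends only on their relative covariance. Rescaling the prior therefore gives the bounds of CYWY directly from the stationarity equation. The trace of the relative covariance then determines the optimal size.

Our contributions are as follows:

1. We derive the federated and centralized bounds together, with no trajectories, matrix exponentials or commutation assumption (Theorem 1).
2. We deduce the scaling law from one scalar linear equation, for arbitrary batch sizes and heterogeneity (Theorem 2). We also show why the printed constant must be corrected.
3. Separately from this proof, we show that the law holds for an actual minimizer of the bound (Theorem 3), and we recover the other two comparisons of CYWY (Corollary 1).

## Related Work

**Scaling Laws in FL.** The closest work is CYWY, from which we take the model, the bound, the definition of optimal size and the statement of the law. Theirs is the only earlier proof we know. Their appendix treats equal batch sizes without heterogeneity terms, while their main text states the general case. We prove the general case.

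**Generalization Bounds for Stochastic Algorithms.** Mandt, Hoffman and Blei (2017) study SGD near a minimum as an Ornstein–Uhlenbeck process. He, Liu and Tao (2019) insert its stationary law into McAllester's inequality. That framework and the trace identity used below are theirs. Commutation conditions appear in their work, in CYWY, and more recently in Tang, Chen and He (2026). We replace this condition by the determinant inequality of Ostrowski and Taussky (1951), whose short proof we include. Determinant bounds for Lyapunov equations are classical in control theory (Kwon, Moon and Ahn 1996), and choosing the prior variance is standard in PAC-Bayes analysis (e.g., Dziugaite and Roy 2017). Our contribution is to use these tools in place of the round-by-round analysis.

**Stationary Behavior of FedAvg.** Mangold et al. (2025) analyze the stationary law of discrete FedAvg, including the bias caused by several local steps. Like CYWY, we work in the averaged diffusion model, which leaves out that bias.

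## Preliminaries

### Bound for Generalization Error

Consider $N$ independent training examples and a loss with values in $[0,1]$, as McAllester's inequality requires. For $\theta\in\mathbb R^d$, let $\hat R(\theta)$ be the average training loss and let $R(\theta)=\mathbb E\hat R(\theta)$. Their averages under a distribution $Q$ are $\hat R(Q)$ and $R(Q)$.

**Lemma 1** (McAllester 1999). *Fix a prior $P$ independently of the sample, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $Q$ satisfies*

$$
R(Q)-\hat R(Q)\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(N/\delta)+2}{2N-1}}.
$$

The examples need not be identically distributed. A standard proof covering this case is recalled at the end of Appendix A.

### SGD Optimization

Consider SGD with learning rate $\eta$, batch size $S$, mean gradient $J\theta$ and Gaussian gradient noise of covariance $V/S$, where $J$ and $V$ are symmetric positive definite. Its diffusion model is

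$$
\mathrm d\theta=-J\theta\,\mathrm dt+\sqrt{\eta/S}\;V^{1/2}\,\mathrm dW .
$$

We use one textbook fact about this process (see Mandt, Hoffman and Blei 2017). Its stationary law is $\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite and is the unique solution of

$$
J\Sigma+\Sigma J=\frac{\eta}{S}V. \tag{1}
$$

By Itô's formula, Eq. (1) is just the condition $\frac{\mathrm d}{\mathrm dt}\mathbb E[\theta\theta^\top]=0$.

## Theoretical Analysis

We first state a bound common to both scenarios and then compare the sizes it selects. All proofs are in Appendix A.

### Problem Setup

There are $n$ clients with $m$ examples on average, so $N=nm$. The federated server averages the clients' gradient updates for $T$ rounds. The centralized baseline trains on the pooled data for $T/n$ rounds, which gives equal compute. We use the local model of CYWY.

**Assumption 1.** *Gradient noise is centered Gaussian with constant covariance. This covariance is $\bar C/S_{Fed}$ for the averaged client gradient and $C/S_{Cen}$ for the centralized gradient.*

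**Assumption 2.** *Near the minimum, placed at the origin, the mean gradient is $A_i\theta$ on client $i$ and $A\theta$ on the pooled data.*

The averaged update thus has mean gradient $\bar A\theta$, where $\bar A=\frac1n\sum_iA_i$. The matrices $A,\bar A,C,\bar C$ are symmetric positive definite, as the inverses and log-determinants in CYWY require. Both scenarios are instances of Eq. (1):

| Scenario | Rounds $\tau$ | Batch size $S$ | $J$ | $V$ |
|---|---|---|---|---|
| Federated | $T$ | $S_{Fed}=k_{Fed}m$ | $\bar A$ | $\bar C$ |
| Centralized | $T/n$ | $S_{Cen}=k_{Cen}nm$ | $A$ | $C$ |

For either row, put

$$
s=\frac{\tau\eta}{2S},\qquad u=s\operatorname{tr}(VJ^{-1}),\qquad \ell=\log\det(VJ^{-1}).
$$

We consider the output laws $Q_v=\mathcal N(0,v\Sigma)$ for $v>0$. The stationary law is $Q_1$. The law analyzed by CYWY is $Q_\tau$, since their covariance equations are Eq. (1) with the right side multiplied by $\tau$. Our proof covers both.

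### A Generalization Bound for Both Scenarios

**Theorem 1.** *Under Assumptions 1 and 2, fix a scenario, $v>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, we have $R(Q_v)-\hat R(Q_v)\le\sqrt L$, where*

$$
L=\frac{u-d\log s-\ell-d+2\log(N/\delta)+4}{4N-2}. \tag{2}
$$

The two rows of the table give exactly the bounds in Theorem 2 and Lemma 2 of CYWY, without their assumption that $J$ and $\Sigma$ commute.

**Remark 1.** In CYWY, the factor $\tau$ in the covariance arises when a stochastic integral is rescaled as if it were an ordinary integral. Brownian scaling would give $Q_1$. Theorem 1 avoids this step and shows that their bound is also valid for $Q_1$, where $\tau$ is the chosen precision of the prior.

### Relationship between Two Optimal Model Sizes

We use the first-order condition by which CYWY compute the optimal size in their appendix. Thus $d^*$ is the real number $d$ for which $\partial L/\partial m=0$. In this derivative and in solving for $d$, the quantities $n,T,\eta,\delta$, the batch fraction $k$, $\operatorname{tr}(VJ^{-1})$ and $\ell$ are held fixed. In all limits, only $T$ varies.

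**Lemma 2.** *Let $a=2-\frac1{2N}$ and $b=2\log(N/\delta)+2+\frac1N-\ell$. For all large $T$, the size $d^*$ exists and is unique, and*

$$
d^*=\frac{au+b}{\log s+a}\sim\frac{au}{\log T}\qquad(T\to\infty). \tag{3}
$$

This gives both formulas in Lemma 3 of CYWY, except that theirs have $-1/N$ in place of $+1/N$ in $b$. The asymptotic form does not depend on $b$, so the next theorem also holds for their printed formulas.

The scenarios are linked by the comparison hypothesis of CYWY (their Assumption 4). We take the deviation terms to be exact and need no bounds on their norms.

**Assumption 3.** *For some $\gamma>1$, we have $\bar A=A+\Delta_A$ and $\bar C=n^{-\gamma}(C+\Delta_C)$.*

Both sizes diverge with $T$, so the law concerns their ratio, as in the original proof.

**Theorem 2 (scaling law).** *Under Assumptions 1–3,*

$$
\lim_{T\to\infty}\frac{d^*_{Fed}}{d^*_{Cen}}=\frac{\rho}{n^{\gamma-1}},\qquad
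\rho=\frac{S_{Cen}\big(\operatorname{tr}(CA^{-1})+\operatorname{tr}\Delta_1\big)}{S_{Fed}\operatorname{tr}(CA^{-1})}>0,
$$

*where $\Delta_1=(C+\Delta_C)(A+\Delta_A)^{-1}-CA^{-1}$.*

In particular, the federated size is eventually the smaller one whenever $n^{\gamma-1}>\rho$.

**Remark 2 (the constant).** The exact and printed expressions for $CA^{-1}+\Delta_1$ differ by one inverse:

$$
\begin{aligned}
\text{exact:}\quad &(C+\Delta_C)(I+A^{-1}\Delta_A)^{-1}A^{-1},\\
\text{CYWY:}\quad &(C+\Delta_C)(I+A^{-1}\Delta_A)\,A^{-1}.
\end{aligned}
$$

They agree when $\Delta_A=0$. This holds, for example, when the clients have equal sizes and all Hessians are taken at the same point.

For general $\Delta_A$, the printed constant is false. Take $A=C=I$, $\Delta_A=\epsilon I$ with $\epsilon>0$, $\Delta_C=0$ and equal batch sizes. The size formulas of CYWY themselves give $\rho=1/(1+\epsilon)$, whereas their theorem states $1+\epsilon$. These differ already at first order in $\epsilon$.

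With no deviations and equal batch sizes we get $\rho=1$, as in their main text. The value $(4m-1)/(4m-1/n)$ in their appendix comes from dropping a factor $n$ when substituting $k_{Fed}=nk_{Cen}$.

**Remark 3 (the origin).** If the minimum is at a possibly sample-dependent point $\theta^*$, the Gaussian divergence adds $(\tau/v)\|\theta^*\|^2$ to the numerator of Eq. (2). For the law of CYWY, this term is $\|\theta^*\|^2$. Held fixed like $\ell$, it changes only $b$, so Theorem 2 is unaffected.

### The Same Law for a Minimizer of the Bound

CYWY describe $d^*$ as minimizing the bound over $d$. Their first-order condition does not do this: it differentiates in $m$, and $L$ is affine in $d$ once $u$ and $\ell$ are frozen. The law nevertheless holds for an actual minimizer if only the trace is frozen.

**Theorem 3.** *In each scenario, minimize $L$ over all integers $d\ge1$ and all positive definite $d\times d$ matrices $J,V$ with the given value of $\operatorname{tr}(VJ^{-1})$. The minimum is attained, and every minimizing dimension $d^\circ$ satisfies $|d^\circ-u|<1$. Under Assumption 3,*

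$$
\frac{d^\circ_{Fed}}{d^\circ_{Cen}}=\frac{\rho}{n^{\gamma-1}}+O(1/T).
$$

### Generalization Gap and Client-Level Sizes

Following the appendix of CYWY, let $\mathcal G^*$ be the value of $L$ at $d^*$. Let $d_i^*$ be the size for client $i$ training alone. This is the scenario $(\tau,S,J,V)=(T,S_{Fed},A_i,C_i)$ with $N=m$, where $A_i$ and the local noise matrix $C_i$ are positive definite.

**Corollary 1.** *Under Assumptions 1–3, the following hold as $T\to\infty$.*

*(i) If $n^{\gamma-1}>\rho$, then $\mathcal G^*_{Fed}-\mathcal G^*_{Cen}\to+\infty$.*

*(ii) The federated size and the mean client size satisfy*

$$
\frac{d^*_{Fed}}{\frac1n\sum_i d_i^*}\longrightarrow\frac{4m-1/n}{4m-1}\cdot\frac{\operatorname{tr}(\bar C\bar A^{-1})}{\frac1n\sum_i\operatorname{tr}(C_iA_i^{-1})}.
$$

**Remark 4.** These are Theorems 4 and 5 of CYWY, with the same inverse restored in the latter. Part (i) is only a formal comparison. Its proof shows that both values $\mathcal G^*$ are eventually negative, so they cannot be read as generalization errors.

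## Conclusion

The federated scaling law follows from a rescaled prior, the stationarity equation and one scalar linear equation. The proof also shows where the exponent comes from. A factor $n^{-\gamma}$ is supplied by the hypothesis on gradient noise, and a factor $n$ by normalizing the two bounds with $T$ and $T/n$ rounds. The law is therefore a property of these bounds. How well it predicts the best size of a trained network is an empirical question, for which we refer to the experiments of CYWY.

## References

- Chen, X.; Yang, N.; Wang, S.; and Yuan, D. 2025. Scaling Law Analysis in Federated Learning: How to Select the Optimal Model Size? arXiv:2511.12188.
- Dziugaite, G. K.; and Roy, D. M. 2017. Computing Nonvacuous Generalization Bounds for Deep (Stochastic) Neural Networks with Many More Parameters than Training Data. *UAI*.
- He, F.; Liu, T.; and Tao, D. 2019. Control Batch Size and Learning Rate to Generalize Well: Theoretical and Empirical Evidence. *NeurIPS*.
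- Hoffmann, J.; et al. 2022. Training Compute-Optimal Large Language Models. arXiv:2203.15556.
- Kaplan, J.; et al. 2020. Scaling Laws for Neural Language Models. arXiv:2001.08361.
- Kwon, W. H.; Moon, Y. S.; and Ahn, S. C. 1996. Bounds in Algebraic Riccati and Lyapunov Equations: A Survey and Some New Results. *International Journal of Control* 64.
- Mandt, S.; Hoffman, M. D.; and Blei, D. M. 2017. Stochastic Gradient Descent as Approximate Bayesian Inference. *JMLR* 18.
- Mangold, P.; Durmus, A.; Dieuleveut, A.; Samsonov, S.; and Moulines, E. 2025. Refined Analysis of Constant Step Size Federated Averaging and Federated Richardson-Romberg Extrapolation. *AISTATS*. arXiv:2412.01389.
- McAllester, D. A. 1999. PAC-Bayesian Model Averaging. *COLT*.
- McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-Efficient Learning of Deep Networks from Decentralized Data. *AISTATS*.
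- Ostrowski, A. M.; and Taussky, O. 1951. On the Variation of the Determinant of a Positive Definite Matrix. *Indagationes Mathematicae* 13.
- Tang, K.; Chen, Y.; and He, F. 2026. Generalisation of RLHF under Reward Shift and Clipped KL Regularisation. arXiv:2602.21765.
- Wainwright, M. J. 2019. *High-Dimensional Statistics*. Cambridge University Press.

## Appendix A - Full Proofs for Theoretical Analysis

The first two subsections prove the scaling law.

### Proof of the Generalization Bound

**Proof of Theorem 1.** Take the sample-independent prior $P=\mathcal N(0,(v/\tau)I)$ and put $X=\tau\Sigma$. The formula for the divergence between Gaussians and Eq. (1) give

$$
2\,\mathrm{KL}(Q_v\|P)=\operatorname{tr}X-\log\det X-d,\qquad JX+XJ=2sV.
$$

Multiplying the second identity by $J^{-1}$ and taking traces gives $\operatorname{tr}X=u$.

The same identity says that $JX$ has symmetric part $sV$. Hence

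$$
(sV)^{-1/2}JX(sV)^{-1/2}=I+K
$$

for a real skew-symmetric matrix $K$. The nonzero eigenvalues of $K$ come in pairs $\pm i\omega$, so $\det(I+K)=\prod(1+\omega^2)\ge1$. Therefore $\log\det X\ge d\log s+\ell$, and

$$
2\,\mathrm{KL}(Q_v\|P)\le u-d\log s-\ell-d.
$$

Lemma 1 now gives Eq. (2). $\square$

Taking $v=\tau$ and omitting the determinant estimate also gives Theorem 1 of CYWY.

### Proof of the Relationship between Two Optimal Model Sizes

**Proof of Lemma 2.** Write $L=U/(4N-2)$. Since $s$ and $u$ are proportional to $1/m$ and $N$ is proportional to $m$, we have $m\,\partial_mU=d+2-u$ and $m\,\partial_m(4N-2)=4N$. Thus $\partial_mL=0$ exactly when

$$
4NL=d+2-u. \tag{4}
$$

Equivalently, $U=(a-1)(d+2-u)$, which rearranges to $(\log s+a)d=au+b$. Both $s$ and $u$ are positive constant multiples of $T$, while $a$ and $b$ do not depend on $T$. Eq. (3) follows. $\square$

**Proof of Theorem 2.** The scenarios have the same $N$, and hence the same $a$. By Eq. (3), the ratio $d^*_{Fed}/d^*_{Cen}$ tends to

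$$
\frac{u_{Fed}}{u_{Cen}}
=\frac{nS_{Cen}}{S_{Fed}}\cdot\frac{\operatorname{tr}(\bar C\bar A^{-1})}{\operatorname{tr}(CA^{-1})}
=\frac{\rho}{n^{\gamma-1}}, \tag{5}
$$

where the last step uses $\bar C\bar A^{-1}=n^{-\gamma}(CA^{-1}+\Delta_1)$. Each $u$ is the trace of a positive definite matrix $X$, so $\rho>0$. $\square$

### Proofs of the Further Results

**Proof of Theorem 3.** The matrix $sVJ^{-1}$ is similar to $sJ^{-1/2}VJ^{-1/2}$, so its eigenvalues are positive. They sum to $u$. The AM–GM inequality gives

$$
d\log s+\ell\le d\log(u/d),
$$

with equality for $J=I$ and $V=\frac{u}{sd}I$. It remains to minimize $d\log(d/u)-d$ over the positive integers. Its derivative is $\log(d/u)$, so it strictly decreases up to $u$ and strictly increases afterwards. Thus $d^\circ$ is $\lfloor u\rfloor$ or $\lceil u\rceil$. Since $u$ is proportional to $T$, Eq. (5) gives the stated ratio. $\square$

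**Proof of Corollary 1.** By Eq. (3), $d^*=o(u)$, so Eq. (4) gives $\mathcal G^*\sim-u/(4N)$. By Eq. (5),

$$
\mathcal G^*_{Fed}-\mathcal G^*_{Cen}=\frac{u_{Cen}}{4N}\Big(1-\frac{\rho}{n^{\gamma-1}}+o(1)\Big),
$$

which proves (i).

For (ii), the proof of Lemma 2 applies unchanged with $N=m$. The federated scenario and all client scenarios share the same $s$. Their constants $a$ have ratio

$$
\frac{2-1/(2nm)}{2-1/(2m)}=\frac{4m-1/n}{4m-1}.
$$

Averaging Eq. (3) over the clients and dividing gives the limit. $\square$

### Proof of the PAC-Bayes Inequality

This is the usual change-of-measure argument, with a standard Gaussian averaging step (see Wainwright 2019, Chapter 2).

**Proof of Lemma 1.** Put $Z(\theta)=R(\theta)-\hat R(\theta)$. For fixed $\theta$, independence and Hoeffding's lemma give $\mathbb E e^{\lambda Z}\le e^{\lambda^2/(8N)}$ for every real $\lambda$. Set $\lambda=\sqrt{4N-2}\,g$ and average over an independent standard normal $g$ to get

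$$
\mathbb E e^{(2N-1)Z^2}\le\mathbb E_g\, e^{(1-\frac1{2N})g^2/2}=\sqrt{2N}.
$$

By Fubini's theorem and Markov's inequality, $\mathbb E_{\theta\sim P}\,e^{(2N-1)Z^2}\le\sqrt{2N}/\delta$ with probability at least $1-\delta$. On this event, take any $Q$ with finite divergence, since the claim is trivial otherwise. Two applications of Jensen's inequality give

$$
(2N-1)(\mathbb E_QZ)^2-\mathrm{KL}(Q\|P)
\le\mathbb E_Q\log\frac{e^{(2N-1)Z^2}}{\mathrm dQ/\mathrm dP}
\le\log\frac{\sqrt{2N}}{\delta}
\le\log\frac N\delta+2.
$$

Rearranging proves the lemma. $\square$
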